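# Low rank matrix recovery with Gaussian constants under four-wise independence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kabanava, Rauhut and Terstiege proved that nuclear norm minimization stably recovers all $n_1\times n_2$ matrices of rank $r$ from $Cr\max\{n_1,n_2\}$ random measurements with independent entries, where $C$ depends on the fourth moments. We show that the number of measurements needed for the underlying robust null space property is asymptotically the Gaussian one, including the constant. This holds for every rank, and it requires only four-wise independent entries with uniformly integrable squares. In particular, $(4+\varepsilon)r(\sqrt{n_1}+\sqrt{n_2})^2$ measurements, each generated from $O(\log(n_1n_2))$ random bits, suffice in large dimensions.**

**The same conclusions hold for isotropic log-concave measurements and, for large rank, for rank one measurements. They follow from a universality theorem which assumes neither independent entries nor a central limit theorem for the individual measurements. Its main ingredient is a regularity lemma for the characteristic function of the measurement matrix.**

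## I. Nuclear norm minimization beyond Gaussian measurements

Suppose that a matrix $X\in\mathbb R^{n_1\times n_2}$ of approximately low rank is observed through
$$b=\mathcal A(X)+\xi,\qquad \mathcal A(X)=(\langle A_j,X\rangle)_{j=1}^m,\qquad \|\xi\|_2\le\eta,$$
where $A_1,\dots,A_m$ are independent copies of a random matrix $\Phi$. The standard estimator $\hat X$ is any solution of
$$\min_Z\|Z\|_*\quad\text{subject to}\quad\|\mathcal A(Z)-b\|_2\le\eta. \tag{1}$$

Write $M=M_r+M_c$, where $M_r$ consists of the $r$ leading terms of a singular value decomposition of $M$. The map $\mathcal A$ has the *robust rank null space property* NSP$(\rho,\tau)$ if
$$\|M_r\|_F\le\frac{\rho}{\sqrt r}\|M_c\|_*+\tau\|\mathcal A(M)\|_2\quad\text{for all }M. \tag{2}$$
We write NSP$(\rho)$ if (2) is only required on $\ker\mathcal A$. By [15, Theorem 11], NSP$(\rho,\tau)$ with $0<\rho<1$ implies, for all $X$ simultaneously,
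$$\|X-\hat X\|_F\le\frac{2(1+\rho)^2}{(1-\rho)\sqrt r}\|X_c\|_*+\frac{2\tau(3+\rho)}{1-\rho}\,\eta. \tag{3}$$

Kabanava, Rauhut and Terstiege [16, Theorem 1], see also [15], consider independent standardized entries with fourth moments at most $C_4$. They obtain (2), with $\tau$ of order $m^{-1/2}$, from $m\ge c_1\rho^{-2}r\max\{n_1,n_2\}$ measurements. Their constant $c_1$ depends on $C_4$. The recent bounds of Huang and Li [14] for heavy-tailed quadratic measurements also have moment-dependent constants. Much more precise bounds are known for Gaussian measurements [8], [15], [21], through Gordon's inequality [13].

The closest universality result is due to Oymak and Tropp [22]. Their main theorem on restricted singular values assumes independent symmetric entries with more than four moments. It also assumes that $m$ is proportional to the ambient dimension $n_1n_2$, which excludes the low rank regime. For dependent entries, [1] and [11] treat convex programs for a single signal, and Montanari and Saeed [20] assume that all relevant one-dimensional marginals are asymptotically normal. Four-wise independence does not imply such normality, even for the sum of all entries [23].

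### A. Notation

Let $n=\max\{n_1,n_2\}$. The Schatten norms of matrices, and of operators on the space of matrices, are $\|\cdot\|_p$, with $\|\cdot\|_*=\|\cdot\|_1$ and $\|\cdot\|_F=\|\cdot\|_2$. The set $\mathcal R(R,B)$ consists of the matrices of rank at most $R$ and Frobenius norm at most $B$.

The map $\mathcal G$ is defined like $\mathcal A$, with the same $m$, from matrices with independent $N(0,1)$ entries. We put
$$\lambda(\mathcal A,T)=\inf_{M\in T}\|\mathcal A(M)\|_2,\qquad |x|_K=\Big(\sum_j\min\{x_j^2,K^2\}\Big)^{1/2}.$$
The function $|\cdot|_K$ satisfies the triangle inequality.

## II. Main results

### A. Measurement matrices with four-wise independent entries

Assume that $\Phi=(X_{ij})$ satisfies the following conditions.

- Any four distinct entries are independent, $\mathbb EX_{ij}=0$ and $\mathbb EX_{ij}^2=1$.
- $\mathbb E[X_{ij}^2\,1\{|X_{ij}|>t\}]\le\omega_0(t)$ for all $i,j,t$, where $\omega_0(t)\to0$ as $t\to\infty$.

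The second condition holds with $\omega_0(t)=C_4/t^2$ in the setting of [16]. It also holds whenever the entries share one distribution of variance one.

**Theorem 1.** *Let $\Phi$ be as above and $0<\varepsilon<1$. There are $m_0,c>0$, depending only on $\varepsilon$ and $\omega_0$, such that the following holds for all $m\ge m_0$, $1\le r\le\min\{n_1,n_2\}$ and $0<\rho<1$.*

*(a) Put $w=(1+\rho^{-1})\sqrt r(\sqrt{n_1}+\sqrt{n_2})$. If $\sqrt m\ge(1+\varepsilon)w$, then with probability at least $1-e^{-cm}$ the bounds (2) and (3) hold with*
$$\tau=\frac{1+\varepsilon}{\sqrt m-w}.$$

*(b) Let $\rho>\varepsilon$ and $m\le(1-\varepsilon)n_1n_2$. If $\mathcal G$ has NSP$(\rho-\varepsilon)$ with probability at least $1/2$, then $\mathcal A$ has NSP$(\rho,1/(c\sqrt m))$ with probability at least $1-e^{-cm}$.*

*(c) Let $\rho>\varepsilon$. If $\mathcal A$ has NSP$(\rho-\varepsilon,1/(\varepsilon\sqrt m))$ with probability at least $1/2$, then $\mathcal G$ has NSP$(\rho,1/(c\sqrt m))$ with probability at least $1-e^{-cm}$.*

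**Remark 2.** Since $w^2\le16\rho^{-2}rn$, part (a) contains [16, Theorem 1]. It weakens both hypotheses of that theorem and makes the leading constants independent of the distribution. Parts (b) and (c) show that, up to an arbitrarily small change of $\rho$, the threshold for the robust null space property is exactly the Gaussian one. Four-wise independent signs can be generated from $O(\log n)$ random bits per matrix [2].

We claim nothing new about $\mathcal G$ itself, and our proof gives no useful estimate of $m_0$.

### B. Log-concave and rank one measurements

**Theorem 3.** *The conclusions of Theorem 1 also hold in the following cases.*

*(i) $\Phi$ is centered and log-concave with identity covariance. Here $m_0,c$ depend only on $\varepsilon$.*

*(ii) $\Phi=xy^T$, where $x$ and $y$ are independent vectors, each with four-wise independent entries of mean zero, variance one and fourth moment at most $C_4$. Here $m\ge m_0$ is replaced by $m\ge m_0n$, and $m_0,c$ depend only on $\varepsilon,C_4$.*

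In case (ii), the condition $m\ge m_0n$ follows from the other hypotheses once $r\ge m_0$.

### C. The universality principle

We call $\Phi$ *isotropic* if $\mathbb E\langle\Phi,M\rangle^2=\|M\|_F^2$ for all $M$. We assume in addition that, for some function $\omega$ tending to zero at infinity,
$$\mathbb E\big[\langle\Phi,M\rangle^2\,1\{|\langle\Phi,M\rangle|>t\}\big]\le\omega(t)\qquad(\|M\|_F\le1,\ t>0). \tag{4}$$
Independence is replaced by the smallness of
$$\Delta_m(\Phi)=\frac1m\sup_P\ \mathbb E\big|\,\|P\Phi\|_F^2-\operatorname{rank}P\,\big|,$$
where $P$ ranges over the orthogonal projections of rank at most $m$ on the Euclidean space $\mathbb R^{n_1\times n_2}$. Conditions of this type are known to give the Marchenko–Pastur law [3] and the limit of the smallest singular value [7].

**Definition 4.** Let $\ell\ge1$. A nonempty set $T$ of matrices of Frobenius norm one is *$\ell$-reducible* if every $M\in T$ has a decomposition $M=M_0+Z$ with the following properties.

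- $\operatorname{rank}M_0\le\ell$ and $\|Z\|_*\le\sqrt\ell$.
- If $\|Z'\|_*\le\|Z\|_*$ and the row and column spaces of $Z'$ lie in those of $Z$, then $M_0+Z'$ is a nonnegative multiple of an element of $T$.

**Theorem 5.** *For every $\omega$, $L\ge1$ and $\varepsilon>0$ there are $\delta,c>0$ with the following property. Let $\Phi$ be isotropic and satisfy (4). Let $m\ge1/\delta$ and $\Delta_m(\Phi)\le\delta$. If $T$ is $\ell$-reducible, $\ell n\le Lm$ and $g=\mathbb E\lambda(\mathcal G,T)$, then*
$$\mathbb P\{\lambda(\mathcal A,T)<g-\varepsilon\sqrt m\}\le e^{-cm},\qquad \mathbb E|\lambda(\mathcal A,T)-g|\le\varepsilon\sqrt m.$$

**Remark 6.** For $n_2=1$, every nonempty subset of the sphere is $1$-reducible. Thus Theorem 5 also extends the universality law for restricted singular values in [22] to rows with dependent entries.

Neither (4) nor the smallness of $\Delta_m$ can be dropped. Take $n_2=1$, let $T$ be the whole sphere and let $m=\lceil3n/2\rceil$, so that $g$ is of order $\sqrt m$. In both of the following examples, $\lambda(\mathcal A,T)=0$ with probability tending to one.

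- A Gaussian vector multiplied by an independent, uniformly chosen element of $\{0,\sqrt2\}$ satisfies (4), but about half of the measurements vanish.
- Independent symmetric entries in $\{0,\pm p^{-1/2}\}$ of density $p=\sqrt{\log m}/m$ satisfy $\Delta_m\to0$, but some coordinate is never measured.

## III. Proof of Theorem 5

We first replace $T$ by a finite set of low rank matrices. We then divide this set into $e^{o(m)}$ cells, on each of which the process $\langle\Phi,M\rangle$ is approximately one common random variable plus a Gaussian process. Finally, rotation invariance shows that only the second moment of the common variable matters. The last step follows [22], where the cells are defined by the positions of large coordinates. The main new point is the construction of cells without independence.

Fix $\omega$ and $L$, and consider any sequence of instances with $m\to\infty$ and $\Delta:=\Delta_m(\Phi)\to0$. All limits refer to this sequence. It suffices to prove the conclusions eventually along it, with $c$ depending only on $\varepsilon$ and $\omega$. For the standard concentration and entropy inequalities used below, see [4].

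We use the following random perturbation twice. Let $M$ have rank at most $R$, where $Rn\le Lm$ and, without loss of generality, $R\le\min\{n_1,n_2\}$. Factor $M=UV^T$ with
$$U^TU=V^TV=\operatorname{diag}(\sigma_1(M),\dots,\sigma_R(M)).$$
Given $\alpha>0$, let $G_1,G_2$ have independent centered Gaussian entries of variance $v=\sqrt R/(\alpha m)$, and put
$$\widetilde M=(U+G_1)(V+G_2)^T=M+W_1+W_2,$$
where $W_1=G_1V^T$ and $W_2=(U+G_1)G_2^T$. The relative entropy of the law of $(U+G_1,V+G_2)$ with respect to that of $(G_1,G_2)$ is
$$\|M\|_*/v\le\alpha m\|M\|_F. \tag{5}$$
Moreover,
$$\mathbb E\|\widetilde M\|_F^2=\|M\|_F^2+v(n_1+n_2)\|M\|_*+v^2n_1n_2R\le(\|M\|_F+L/\alpha)^2. \tag{6}$$

### A. Reduction to a finite set of low rank matrices

This subsection uses only isotropy. The first lemma is a PAC-Bayesian argument in the spirit of [6].

**Lemma 7.** *For $L\ge1$ and $\zeta>0$ there is $t=t(L,\zeta)\ge1$ with the following property. If $Rn\le Lm$, then with probability at least $1-e^{-m}$,*
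$$N(M):=\#\{j:|\langle A_j,M\rangle|>t\}\le\zeta m\quad\text{for all }M\in\mathcal R(R,1).$$

*Proof.* Take $\alpha=1$, $B=3(1+L)$, $\theta=24/\zeta$ and $t=Be^{\theta/2}$. Put $N'(Y)=N(Y)1\{\|Y\|_F\le B\}$. For fixed $Y$, Chebyshev's inequality gives
$$\mathbb Ee^{\theta N'(Y)}\le(1+e^\theta B^2/t^2)^m=2^m.$$
By Markov's inequality, with probability at least $1-e^{-m}$,
$$\log\mathbb E_{G_1,G_2}\,e^{\theta N'(G_1G_2^T)}\le2m.$$

Fix such an $\mathcal A$ and any $M\in\mathcal R(R,1)$. The law of $W_1$ is symmetric, and so is that of $W_2$ given $G_1$. Hence, for each $j$, we have $|\langle A_j,\widetilde M\rangle|\ge|\langle A_j,M\rangle|$ with probability at least $1/4$. By (6), $\|\widetilde M\|_F>B$ has probability at most $1/9$. Thus $\mathbb EN'(\widetilde M)\ge N(M)/8$.

The variational formula for relative entropy and (5) now give $\theta N(M)/8\le m+2m$. ☐

The next proof uses Maurey's sampling method with random rank one matrices, as in rank reduction for semidefinite programs [24].

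**Lemma 8.** *For $0<\varepsilon<1$ and $K,L\ge1$ there is $L'$ with the following property. Every $\ell$-reducible set $T$ with $\ell n\le Lm$ contains a set $\mathcal N$ of at most $e^{L'm}$ matrices of rank at most $L'm/n$ such that, for every isotropic $\Phi$, with probability at least $1-2e^{-m}$,*
$$\lambda(\mathcal A,T)\ge\min_{M\in\mathcal N}|\mathcal A(M)|_K-3\varepsilon\sqrt m.$$

*Proof.* Let $\zeta=\varepsilon^2/(648K^2)$ and let $t_1$ be the threshold of Lemma 7 for rank one. Put
$$p=\lceil2(2t_1^2+K^2)\ell/\varepsilon^2\rceil,\qquad R=\lfloor\ell\rfloor+p,$$
and let $t_2$ be the threshold for rank $2R$. The numbers $t_1$, $Rn/m$ and $t_2$ are bounded in terms of $\varepsilon,K,L$.

Let $\mathcal N$ be an $\varepsilon/(2t_2)$-net of $T\cap\mathcal R(R,1)$ in the Frobenius norm. By [5, Lemma 3.1], we can take $|\mathcal N|\le(36t_2/\varepsilon)^{(2n+1)R}$. Assume that both events from Lemma 7 occur.

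Let $M=M_0+Z\in T$ as in Definition 4. If $Z=0$, put $Z'=0$. Otherwise write the singular value decomposition as $Z=\|Z\|_*\sum_iq_iu_iv_i^T$ with $\sum_iq_i=1$. With independent random signs $\theta_i$, put
$$Y=\Big(\sum_i\theta_i\sqrt{q_i}\,u_i\Big)\Big(\sum_i\theta_i\sqrt{q_i}\,v_i\Big)^T.$$
Then $Y$ has rank one and norm one, and $\mathbb EY=Z/\|Z\|_*$.

Each $f_j=\langle A_j,Y\rangle$ is a polynomial of degree at most two in the signs, so $\mathbb Ef_j^4\le81(\mathbb Ef_j^2)^2$ by Bonami's inequality. By the Paley–Zygmund inequality, $\mathbb Ef_j^2>2t_1^2$ implies $\mathbb P\{|f_j|>t_1\}\ge1/324$. Every realization of $Y$ has at most $\zeta m$ indices with $|f_j|>t_1$. Therefore at most $324\zeta m$ indices satisfy $\mathbb Ef_j^2>2t_1^2$.

Let $Z'$ be $\|Z\|_*$ times the average of $p$ independent copies of $Y$. Then
$$\mathbb E\Big[\frac{|\mathcal A(Z'-Z)|_K^2}{m}+K^2\|Z'-Z\|_F^2\Big]\le324\zeta K^2+\frac{(2t_1^2+K^2)\ell}{p}\le\varepsilon^2.$$
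Fix a realization for which the bracket is at most $\varepsilon^2$. The matrix $M'=M_0+Z'$ has Frobenius norm at least $1-\varepsilon/K$. By Definition 4, $M''=M'/\|M'\|_F$ lies in $T\cap\mathcal R(R,1)$. We obtain
$$\|\mathcal A(M)\|_2\ge|\mathcal A(M')|_K-\varepsilon\sqrt m\ge(1-\varepsilon/K)|\mathcal A(M'')|_K-\varepsilon\sqrt m\ge|\mathcal A(M'')|_K-2\varepsilon\sqrt m.$$
Finally, the net point $W$ closest to $M''$ satisfies
$$|\mathcal A(M''-W)|_K^2\le\varepsilon^2m/4+\zeta K^2m\le\varepsilon^2m.\qquad ☐$$

### B. A regularity lemma for the characteristic function

Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex matrices. For real $M$, define
$$\chi(M)=\mathbb Ee^{i\langle\Phi,M\rangle},\qquad \Upsilon(M)=e^{\|M\|_F^2/2}\chi(M),$$
$$s(M)=\nabla\Upsilon(M)=e^{\|M\|_F^2/2}\big(\nabla\chi(M)+\chi(M)M\big).$$
For a standard Gaussian matrix, $\Upsilon\equiv1$, so $s$ measures the deviation from normality. The entries of $\Phi$ are orthonormal in $L^2$, and Bessel's inequality gives
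$$\|\mathbb E[f\Phi]\|_F^2\le\mathbb E|f|^2 \tag{7}$$
for every complex random variable $f$. In particular, $\|\nabla\chi\|_F\le1$.

**Lemma 9.** *Every complex linear operator $Q$ on the space of matrices satisfies*
$$\mathbb E|\langle\Phi,Q\Phi\rangle-\operatorname{tr}Q|\le4\Delta\|Q\|_*+12\sqrt{\Delta m}\,\|Q\|_F.$$

*Proof.* For a real orthogonal projection of rank $d$, the left side is at most $2d$. Splitting the projection into pieces of rank at most $m$ also gives the bound $\Delta(d+m)$. It is therefore at most $\Delta d+\min\{2d,\Delta m\}$.

A real positive semidefinite $Q$ equals $\int_0^\infty1\{Q>t\}\,dt$, and the projection in the integrand has rank at most $\|Q\|_F^2/t^2$. Integration gives the bound $\Delta\operatorname{tr}Q+2\sqrt{2\Delta m}\|Q\|_F$. A general $Q$ can be symmetrized and then split into the positive and negative parts of its real and imaginary parts. ☐

The next lemma is a gradient version of Sudakov's observation [25] that a random marginal of a high-dimensional distribution is nearly normal.

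**Lemma 10.** *Fix $B$. Let $\|M\|_F\le B$, and let $W$ be a centered Gaussian matrix whose covariance operator $\Sigma$ satisfies $\operatorname{tr}\Sigma\le B$ and $\|\Sigma\|_F\le B/\sqrt m$. Then $\|s(M+W)-s(M)\|_F\to0$ in probability, uniformly in $M$ and $\Sigma$.*

*Proof.* Put $a=\operatorname{tr}\Sigma$ and $\kappa=e^{-a/2}\chi(M)$. By Lemma 9, the bounded random variable
$$\mathbb E_We^{i\langle\Phi,W\rangle}=e^{-\langle\Phi,\Sigma\Phi\rangle/2}$$
differs from $e^{-a/2}$ by $o(1)$ in $L^2$. Together with (7), this gives
$$\mathbb E\chi(M+W)=\kappa+o(1),\qquad \|\mathbb E\nabla\chi(M+W)-e^{-a/2}\nabla\chi(M)\|_F=o(1). \tag{8}$$
Since $\chi$ is $1$-Lipschitz and $\|\Sigma\|_\infty\to0$, the Gaussian Poincaré inequality yields
$$\mathbb E|\chi(M+W)-\kappa|^2=o(1). \tag{9}$$

Consider $H(W)=\nabla\chi(M+W)+\kappa W$. Its derivative is
$$DH(W)=-\Gamma+(\kappa-\chi(M+W))\,\mathrm{Id},\qquad \Gamma=\mathbb E_\Phi\big[e^{i\langle\Phi,M+W\rangle}(\Phi\otimes\Phi-\mathrm{Id})\big].$$
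Isotropy gives $\|\Gamma\|_\infty\le2$. For fixed $W$, the operator $Q=\Sigma\Gamma^*$ thus has $\|Q\|_*\le2B$ and $\|Q\|_F\le2B/\sqrt m$. By Lemma 9,
$$\|\Gamma\Sigma^{1/2}\|_F^2=\operatorname{tr}(\Gamma Q)\le\mathbb E_\Phi|\langle\Phi,Q\Phi\rangle-\operatorname{tr}Q|=o(1),$$
uniformly in $W$. Applying the Poincaré inequality to each coordinate of $H$ and using (9), we get
$$\mathbb E\|H-\mathbb EH\|_F^2\le\mathbb E\|DH\,\Sigma^{1/2}\|_F^2=o(1).$$
By (8), $\|H(W)-e^{-a/2}\nabla\chi(M)\|_F\to0$ in probability.

Finally, $\|M+W\|_F^2$ has mean $\|M\|_F^2+a$ and variance $4\langle M,\Sigma M\rangle+2\|\Sigma\|_F^2=o(1)$. The claim follows on inserting these facts and (9) into
$$s(M+W)=e^{\|M+W\|_F^2/2}\big[H(W)+\chi(M+W)M+(\chi(M+W)-\kappa)W\big].\qquad ☐$$

Consequently $s(M)$ can be read off from a version of $M$ so noisy that it carries little information. This forces the gradient $s$ to have low complexity in the sense of [10]. Gaussian shifts are used for related entropy bounds in [18].

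**Lemma 11.** *Fix $L,B,\gamma>0$ and let $Rn\le Lm$. The Frobenius unit ball can be partitioned into $e^{o(m)}$ parts of diameter at most $\gamma$ in the seminorm*
$$[D]=\sup_{M\in\mathcal R(R,B)}|\langle s(M),D\rangle|.$$

*Proof.* Fix $\alpha>0$ and perturb $M\in\mathcal R(R,B)$ to $\widetilde M=M+W_1+W_2$. The covariance of $W_1$, and that of $W_2$ given $G_1$, have rank at most $Lm$. Their Frobenius norms are $v\sqrt{n_1}\|V\|_4^2$ and $v\sqrt{n_2}\|U+G_1\|_4^2$, and their traces are at most $\sqrt{Lm}$ times these numbers. Here
$$v\sqrt n\le\frac{\sqrt L}{\alpha\sqrt m},\qquad \|U\|_4^2=\|V\|_4^2\le B,\qquad \mathbb E\|G_1\|_4^4=v^2n_1R(n_1+R+1)\le\frac{3L^2}{\alpha^2}.$$
Outside an event of probability at most $1/4$ determined by $G_1$, Lemma 10 therefore applies to both perturbations, with a constant depending only on $L,B,\alpha$. Eventually,
$$\mathbb P\{\|s(\widetilde M)-s(M)\|_F<\gamma/8\}\ge\tfrac12\quad\text{for all }M\in\mathcal R(R,B).$$

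Let $s(M^1),\dots,s(M^J)$ be a maximal $\gamma/4$-separated subset of $s(\mathcal R(R,B))$. Choose an index uniformly at random and observe the perturbed factors of the corresponding matrix. The last display shows that the index can be identified with probability at least $1/2$. By (5), the mutual information is at most $\alpha Bm$. Fano's inequality gives
$$\tfrac12\log J\le\alpha Bm+\log2.$$
Since $\alpha$ is arbitrary, $\log J=o(m)$.

Put $p(D)=\max_{a\le J}|\langle s(M^a),D\rangle|$. The norms $\|s(M^a)\|_F$ are bounded in terms of $B$, so $(\mathbb Ep(G))^2=O(\log(2J))=o(m)$ for a standard Gaussian matrix $G$. The dual Sudakov inequality [19, Section 3.3] covers the Euclidean unit ball by $\exp(C(\mathbb Ep(G))^2/\gamma^2)$ balls of $p$-radius $\gamma/4$. Since $[D]\le p(D)+\gamma\|D\|_F/4$, this covering gives the required partition. ☐

**Proposition 12.** *Fix $L$ and $k\in\mathbb N$. Let $\mathcal N\subset\mathcal R(R,1)$ be finite, with $Rn\le Lm$. Then $\mathcal N$ can be partitioned into $e^{o(m)}$ cells, each with a center $S$ satisfying $\|S\|_F\le1$, as follows. If $M^1,\dots,M^k$ belong to one cell, $|u_a|\le k$ and $u=\sum_au_a$, then*
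$$\Big|\chi\Big(\sum_au_aM^a\Big)-\chi(uS)\exp\Big(-\tfrac12\Big\|\sum_au_a(M^a-S)\Big\|_F^2\Big)\Big|\le\frac1k. \tag{10}$$
*The standard Gaussian characteristic function satisfies (10) with the same cells and centers.*

*Proof.* Let $\gamma>0$ be small in terms of $k$, and put $p=\lceil\gamma^{-2}\rceil$. Partition $\mathcal N$ using Lemma 11 with rank $(k+p)R$ and radius $k^2$. We refine each part by an energy increment argument, as in [12].

Let $\mathcal N'$ be the set of points of the part that have not yet been assigned to a cell. Let $S_0$ be the point of smallest norm in $\operatorname{conv}\mathcal N'$. Then $\langle S_0,M-S_0\rangle\ge0$ on $\mathcal N'$. The points with $\langle S_0,M-S_0\rangle\le\gamma$ form a new cell. On the convex hull of the remaining points, the squared norm is at least $\|S_0\|_F^2+2\gamma$. Hence each part yields at most $1+1/(2\gamma)$ cells.

By Maurey's sampling argument, some average $S$ of $p$ elements of $\mathcal N'$ satisfies $\|S-S_0\|_F\le\gamma$. Take $S$ as the center of the new cell. Then $\operatorname{rank}S\le pR$, and on the cell
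$$[M-S]\le\gamma,\qquad|\langle S,M-S\rangle|\le4\gamma.$$

Put $D=\sum_au_a(M^a-S)$. The segment from $uS$ to $uS+D=\sum_au_aM^a$ lies in $\mathcal R((k+p)R,k^2)$. Therefore
$$|\Upsilon(uS+D)-\Upsilon(uS)|\le[D]\le k^2\gamma.$$
This also holds in the Gaussian case, where $\Upsilon\equiv1$. Multiplying by $e^{-\|uS+D\|_F^2/2}$ gives
$$\big|\chi(uS+D)-\chi(uS)e^{-u\langle S,D\rangle-\|D\|_F^2/2}\big|\le k^2\gamma.$$
Since $|u\langle S,D\rangle|\le4k^4\gamma$, inequality (10) follows for small $\gamma$. ☐

### C. Exchanging the measurements

We use Lindeberg's method with a soft minimum, as in [9], [20], [22]. Let $Y=(Y(M))_{M\in\mathcal C}$ be a random process on a finite set, with independent copies $Y_1,\dots,Y_m$. Put $\psi(x)=\min\{x^2,K^2\}$ and
$$F(Y)=\min_M\sum_jY_j(M)^2,\qquad F_K(Y)=\min_M\sum_j\psi(Y_j(M)),$$
$$F_{K,\beta}(Y)=-\frac1\beta\log\sum_M\exp\Big(-\beta\sum_j\psi(Y_j(M))\Big).$$
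Let $\pi$ be the probability measure on $\mathcal C$ proportional to the terms of the last sum over $M$. Define $\pi_j$ in the same way with the $j$-th copy omitted. Then $\pi_j$ is independent of $Y_j$.

**Lemma 13.** *Suppose that $\log|\mathcal C|\le\beta\varepsilon m$ and $\mathbb E[Y(M)^21\{|Y(M)|>K\}]\le\varepsilon$ for all $M$. Then*
$$\mathbb EF_{K,\beta}\le\mathbb EF_K\le\mathbb EF\le\mathbb EF_{K,\beta}+2\varepsilon m.$$

*Proof.* The first two inequalities hold pointwise. The entropy of $\pi$ is at most $\log|\mathcal C|$, so
$$\sum_M\pi(M)\sum_j\psi(Y_j(M))\le F_{K,\beta}+\varepsilon m.$$
If $|Y_j(M)|>K$, then $e^{-\beta\psi(Y_j(M))}$ takes its smallest possible value, and hence $\pi(M)\le\pi_j(M)$. Bounding the minimum by the $\pi$-average gives
$$F\le F_{K,\beta}+\varepsilon m+\sum_j\sum_M\pi_j(M)Y_j(M)^21\{|Y_j(M)|>K\}.$$
By independence, the last term has expectation at most $\varepsilon m$. ☐

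**Proposition 14.** *For $0<\varepsilon<1$ there is $K=K(\varepsilon,\omega)\ge1$ with the following property. Fix $L'$, and let $\mathcal N$ be a nonempty set of at most $e^{L'm}$ matrices of Frobenius norm one and rank at most $L'm/n$. Eventually there is a number $\mu$ such that both $\mathcal B=\mathcal A$ and $\mathcal B=\mathcal G$ satisfy*
$$\mathbb E\min_{M\in\mathcal N}\|\mathcal B(M)\|_2^2\le\mu+4\varepsilon m,\qquad \mathbb P\Big\{\min_{M\in\mathcal N}|\mathcal B(M)|_K^2<\mu-5\varepsilon m\Big\}\le e^{-\varepsilon^2m/K^4}.$$

*Proof.* Partition $\mathcal N$ by Proposition 12, with $k$ to be chosen. On a cell $\mathcal C$ with center $S$, consider
$$Y(M)=\langle\Phi,M\rangle,\qquad Y'(M)=\langle\Phi,S\rangle+\langle G',M-S\rangle,$$
where $G'$ is an independent standard Gaussian matrix. By (4), we can choose $K=K(\varepsilon,\omega)$ so that both processes satisfy the tail condition of Lemma 13, also when $\Phi$ is replaced by a standard Gaussian matrix. Put $\beta=L'/\varepsilon$ and $h=e^{-\beta\psi}$.

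Replace the copies of $Y$ by copies of $Y'$ one at a time. The $j$-th copy enters the soft minimum only through the additive term
$$-\frac1\beta\log\sum_M\pi_j(M)h(Y_j(M)).$$
Approximate the logarithm on $[e^{-\beta K^2},1]$ within $\beta\varepsilon/4$ by a polynomial $q$. After expanding $q$, it remains to compare $\mathbb E\prod_{a=1}^dh(Y(M^a))$ with the same expression for $Y'$, where $d\le\deg q$ and $M^a\in\mathcal C$.

The function $h$ is a constant plus a compactly supported Lipschitz function. Hence $h(x)=\int e^{iux}\,d\nu(u)$ for a finite complex measure $\nu$. The two terms in (10) are the joint characteristic functions of $Y$ and $Y'$. For $k\ge\deg q$, the two expected products therefore differ by at most
$$\|\nu\|^d/k+2d\,\|\nu\|^{d-1}\,|\nu|(\{|u|>k\}).$$
If $k$ is large in terms of $\varepsilon,K,L'$, each replacement thus changes the expected soft minimum by at most $\varepsilon$. By Lemma 13, both $\mathbb EF(Y)$ and $\mathbb EF_K(Y)$ are within $3\varepsilon m$ of $\mathbb EF(Y')$.

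Now $F(Y')=\min_M\|z+\mathcal G'(M-S)\|_2^2$, where $z=\mathcal A(S)$ and $\mathcal G'$ is an independent Gaussian map. For every $t>0$, (4) gives
$$\mathbb E\big(\|z\|_2-\sqrt m\|S\|_F\big)^2\le\mathbb E\big|\|z\|_2^2-m\|S\|_F^2\big|\le t^2\sqrt m+2m\omega(t).$$
The left side is therefore $o(m)$. Rotation invariance of $\mathcal G'$ in $\mathbb R^m$ and the triangle inequality give $\mathbb EF(Y')=\mu_{\mathcal C}+o(m)$, uniformly over the cells, where
$$\mu_{\mathcal C}=\mathbb E\min_{M\in\mathcal C}\big\|\sqrt m\|S\|_F\,e_1+\mathcal G'(M-S)\big\|_2^2\le5m.$$

So $\mathbb EF(Y)$ and $\mathbb EF_K(Y)$ are eventually within $4\varepsilon m$ of $\mu_{\mathcal C}$. The same argument applies to $\mathcal G$, with the same numbers $\mu_{\mathcal C}$. Taking $\mu=\min_{\mathcal C}\mu_{\mathcal C}$ proves the first assertion.

Changing one measurement changes $F_K(Y)$ by at most $K^2$. The bounded differences inequality gives
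$$\mathbb P\{F_K(Y)<\mathbb EF_K(Y)-\varepsilon m\}\le e^{-2\varepsilon^2m/K^4}.$$
A union bound over the $e^{o(m)}$ cells proves the second assertion. ☐

To complete the proof of Theorem 5, choose $K$ by Proposition 14, and then $L'$ and $\mathcal N\subset T$ by Lemma 8. For both $\mathcal B=\mathcal A$ and $\mathcal B=\mathcal G$,
$$\mathbb E\lambda(\mathcal B,T)\le\sqrt{\mu+4\varepsilon m}.$$
Moreover, with probability at least $1-2e^{-m}-e^{-\varepsilon^2m/K^4}$,
$$\lambda(\mathcal B,T)\ge\sqrt{(\mu-5\varepsilon m)_+}-3\varepsilon\sqrt m\ge\sqrt{\mu+4\varepsilon m}-6\sqrt{\varepsilon m}.$$
Hence $\lambda(\mathcal A,T)\ge g-6\sqrt{\varepsilon m}$ with this probability. Exchanging the two maps and taking expectations gives, eventually, $\mathbb E\lambda(\mathcal A,T)\le g+7\sqrt{\varepsilon m}$. Since $|x|=x+2x_-$ and $g\le\sqrt m$, it follows that eventually
$$\mathbb E|\lambda(\mathcal A,T)-g|\le20\sqrt{\varepsilon m}.$$
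Renaming $\varepsilon$ proves the theorem. ☐

## IV. Proofs of Theorems 1 and 3

### A. Verifying the hypotheses

All three ensembles are isotropic. Let $x$ have four-wise independent centered entries with variances at most one and fourth moments at most $\kappa$, where $\kappa\ge2$. Expanding the square gives
$$\operatorname{Var}(x^TQx)\le\kappa\|Q\|_F^2. \tag{11}$$

*1) Four-wise independent entries:* For $u\ge1$, let $\Phi'$ have the entries $X_{ij}1\{|X_{ij}|\le u\}$ minus their means, and put $\Phi''=\Phi-\Phi'$. Then (11) applies to $\Phi'$ with $\kappa=4u^2$. The entries of $\Phi''$ are centered and uncorrelated, with variances at most $\omega_0(u)$.

For $\|M\|_F\le1$, (11) gives $\mathbb E\langle\Phi',M\rangle^4\le5u^2$. Since
$$(a+b)^21\{|a+b|>t\}\le16a^4/t^2+4b^2,$$
condition (4) holds with $\omega(t)=\inf_{u\ge1}(80u^2/t^2+4\omega_0(u))$, which tends to zero.

For a projection $P$ of rank $d\le m$, the Cauchy–Schwarz inequality gives
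$$\mathbb E\big|\|P\Phi\|_F^2-\|P\Phi'\|_F^2\big|\le2d\sqrt{\omega_0(u)}.$$
With (11), we obtain
$$\Delta_m(\Phi)\le\inf_{u\ge1}\big(4\sqrt{\omega_0(u)}+2u/\sqrt m\big),$$
which tends to zero at a rate depending only on $\omega_0$.

*2) Log-concave matrices:* One-dimensional marginals have uniformly bounded fourth moments, which gives (4). Klartag's thin shell estimate [17] implies $\mathbb E|\|y\|_2^2-d|\le Cd^{1-a}$ for every centered isotropic log-concave vector $y\in\mathbb R^d$, with universal constants $C$ and $0<a<1$. Projections preserve these properties, so $\Delta_m(\Phi)\le Cm^{-a}$.

*3) Rank one matrices:* Put $\kappa=\max\{2,C_4\}$. Two applications of (11) give $\mathbb E(x^TMy)^4\le(1+\kappa)^2\|M\|_F^4$, and hence (4).

With $Q_1=xx^T-I$ and $Q_2=yy^T-I$, a projection $P$ of rank $d$ satisfies
$$\|P\Phi\|_F^2-d=\langle P,Q_1\otimes I\rangle+\langle P,I\otimes Q_2\rangle+\langle P,Q_1\otimes Q_2\rangle.$$
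The three terms are orthogonal in $L^2$. By (11) and independence, their second moments are at most $\kappa n_2d$, $\kappa n_1d$ and $\kappa^2d$. Thus $\Delta_m(\Phi)^2\le(2\kappa n+\kappa^2)/m$, which is small for $m\ge m_0n$.

### B. From universality to recovery

Following [16], let
$$T=\Big\{M:\ \|M\|_F=1,\ \|M_r\|_F>\frac{\rho}{\sqrt r}\|M_c\|_*\Big\}.$$
If $\lambda(\mathcal A,T)\ge1/\tau$, then $\mathcal A$ has NSP$(\rho,\tau)$. Indeed, a unit matrix outside $T$ satisfies (2) by definition, and a matrix in $T$ satisfies $\|M_r\|_F\le1\le\tau\|\mathcal A(M)\|_2$.

The set $T$ is $\ell$-reducible with $\ell=r/\rho^2$. To see this, take $M_0=M_r$ and $Z=M_c$. For $Z'$ as in Definition 4, the nonzero singular values of $M'=M_r+Z'$ are those of $M_r$ together with those of $Z'$. Hence $\|M'_r\|_F\ge\|M_r\|_F$ and $\|M'_c\|_*\le\|M_c\|_*$.

Every $M\in T$ has $\|M\|_*\le(1+\rho^{-1})\sqrt r$, and $\mathbb E\|G\|_\infty\le\sqrt{n_1}+\sqrt{n_2}$ for a standard Gaussian matrix. Gordon's inequality [13] therefore gives
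$$g=\mathbb E\lambda(\mathcal G,T)\ge\sqrt m-1-\mathbb E\sup_{M\in T}\langle G,M\rangle\ge\sqrt m-1-w. \tag{12}$$

*Proof of (a).* Here $\ell n\le w^2\le m$. Apply Theorem 5 with $L=1$ and accuracy $\varepsilon^2/8$. For $m$ large, with probability at least $1-e^{-cm}$,
$$\lambda(\mathcal A,T)\ge\sqrt m-w-\frac{\varepsilon^2}{4}\sqrt m\ge\frac{\sqrt m-w}{1+\varepsilon}.$$
The last step uses $\sqrt m-w\ge\varepsilon\sqrt m/(1+\varepsilon)$. ☐

Parts (b) and (c) use two observations. First, either hypothesis gives a map that is injective on the $rn$-dimensional space of matrices supported on $r$ fixed rows or columns. Thus $m\ge rn$, and Theorem 5 applies with $L=\varepsilon^{-2}$.

Second, every $M\in T$ satisfies $\|M_c\|_F^2\le\sigma_r(M)\|M_c\|_*\le\|M_r\|_F^2/\rho$. Hence $\|M_r\|_F^2\ge\rho/2$ and
$$\|M_r\|_F-\frac{\rho-\varepsilon}{\sqrt r}\|M_c\|_*\ge\frac\varepsilon\rho\|M_r\|_F\ge\frac\varepsilon2.$$
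Consequently, for any linear map $\mathcal B$,
$$\text{NSP}(\rho-\varepsilon,\tau)\quad\Longrightarrow\quad\lambda(\mathcal B,T)\ge\frac{\varepsilon}{2\tau}. \tag{13}$$

*Proof of (b).* Since $m\le(1-\varepsilon)n_1n_2$, the $m$-th singular value of $\mathcal G$ is at least $\varepsilon\sqrt{n_1n_2}/4$ with probability at least $1-e^{-\varepsilon^2n_1n_2/32}$. For $m$ large, this bound and NSP$(\rho-\varepsilon)$ hold together with probability at least $1/4$.

On that event, let $E$ be the component of an arbitrary matrix $M$ orthogonal to $\ker\mathcal G$. Applying the null space property to $M-E$ gives
$$\|M_r\|_F-\frac{\rho-\varepsilon}{\sqrt r}\|M_c\|_*\le\|E\|_F+\frac{\|E\|_*}{\sqrt r}\le\frac{8}{\varepsilon\sqrt{rn}}\|\mathcal G(M)\|_2.$$
By (13), $g\ge\varepsilon^2\sqrt{rn}/64$. By (12), $\sqrt m\le g+5\sqrt{rn}/\varepsilon$. Together these give $g\ge\varepsilon^3\sqrt m/321$. Theorem 5 with accuracy $\varepsilon^3/642$ completes the proof. ☐

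*Proof of (c).* By (13), $\mathbb E\lambda(\mathcal A,T)\ge\varepsilon^2\sqrt m/4$. Theorem 5 with accuracy $\varepsilon^2/8$ gives $g\ge\varepsilon^2\sqrt m/8$. The quantity $\lambda(\mathcal G,T)$ is a $1$-Lipschitz function of the Gaussian entries. It therefore exceeds $\varepsilon^2\sqrt m/16$ with probability at least $1-e^{-\varepsilon^4m/512}$. ☐
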